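\documentclass{article}

\usepackage[vmargin=20mm,hmargin=35mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
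\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gated Laplacian Smoothing Avoids Strict Saddle Points\\ from Every Non-Critical Starting Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gradient descent avoids strict saddle points from almost every starting point, but not from every one. Kreusser, Osher and Wang [arXiv:1901.06827] proposed to shrink the exceptional set, called the attraction region, by iteration-dependent Laplacian smoothing. Their main theorem states that its dimension drops from $n-1$ to $\lfloor (n-1)/2\rfloor$ for a canonical quadratic function on $\R^n$. We show that the dimension in fact remains $n-1$, and that the obstruction is the continuous dependence of the iterates on the starting point. We then introduce gated Laplacian smoothing gradient descent (gLSGD), in which one comparison involving the current gradient decides whether to smooth. For every $C^2$ function with Lipschitz gradient, the attraction region of every strict saddle point under gLSGD consists of that point alone. The method is deterministic, evaluates one gradient per step, stores no past gradients and keeps the convergence rate of gradient descent. We characterize the families of smoothing matrices for which such a result is possible. A variant that stores one gradient satisfies a polynomial iteration bound for approximate second-order stationarity.
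\end{abstract}

\section{Introduction}

The parameters of a machine learning model are usually found by solving
\[
\min_{\bx\in\R^n} f(\bx),
\]
where the training loss $f$ is nonconvex and $n$ is large. At this scale one can afford little more than a gradient evaluation per step, which leads to gradient descent (GD) and its relatives. These methods drive the gradient to zero, but their limit may be a saddle point. The \emph{attraction region} of a critical point $\bx^*$ under a given method is
\[
\cW(\bx^*)=\Big\{\bx^0\in\R^n\colon \lim_{k\to\infty}\bx^k=\bx^*\Big\}.
\]

For GD with small steps, the union of the attraction regions of all strict saddle points has measure zero \cite{Lee16,Lee19,PP}. Recent work extends this to a line search and to vanishing step sizes \cite{MB25,MB26}. These results leave an exceptional set of starting points, and GD can take exponential time to pass a sequence of saddle points \cite{Du}. Guarantees for arbitrary starting points usually come from one of two sources. The first is noise \cite{Ge,Jin}, which gives probabilistic statements. The second is curvature, obtained from the Hessian \cite{DGB,NP} or from a finite-difference approximation built from $n$ additional gradients \cite{CGT,DG}.

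Kreusser, Osher and Wang \cite{KOW} proposed to do without either, by changing only the matrix that multiplies the gradient. Their method, mLSGD, is a time-dependent version of Laplacian smoothing gradient descent (LSGD) \cite{LSGD}. According to \cite[Theorem 1]{KOW}, for
\begin{equation}\label{eq:canonical}
f(\bx)=\frac12\Big(\sum_{i=1}^{n-1}x_i^2-x_n^2\Big)
\end{equation}
its attraction region has dimension $\lfloor (n-1)/2\rfloor$, compared with $n-1$ for GD. They leave open the treatment of general objective functions, including $x_1x_2$, and of saddle points with singular Hessian. In this paper we determine how small the attraction region of a strict saddle point can be made by a method of this kind.

\subsection{Our Contribution}

All methods in this paper have the form
\begin{equation}\label{eq:scheme}
\bx^{k+1}=\bx^k-\eta\,\bS_k^{-1}\nabla f(\bx^k),\qquad \bS_k=\bS_k^T,\quad \bI\preceq\bS_k\preceq\kappa\bI,
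\end{equation}
where $\kappa\ge1$ is fixed, $\ell$ is a Lipschitz constant of $\nabla f$, and $0<\eta<1/\ell$. This includes GD, LSGD and mLSGD.

\paragraph{An obstruction for mLSGD}
Theorem 1 of \cite{KOW} is incorrect. Under its hypotheses, the attraction region has dimension exactly $n-1$. More generally, suppose that the iterates of \eqref{eq:scheme} depend continuously on $\bx^0$. Then a non-degenerate saddle point with $m$ negative Hessian eigenvalues has an attraction region of dimension at least $n-m$ (Theorem \ref{th:barrier}).

\paragraph{An attraction region of dimension zero}
We let a single inequality for the current gradient decide between a smoothed step and a plain step. For the resulting method, gLSGD, our main result (Theorem \ref{th:main}) gives
\[
\cW(\bx^*)=\{\bx^*\}
\]
for every strict saddle point $\bx^*$ of every $C^2$ function with Lipschitz gradient. The Hessian may be singular, the saddle point need not be isolated, and the rule for choosing $\bS_k$ is the same for all $f$. This is optimal, since \eqref{eq:scheme} does not move critical points. To our knowledge, it is the first result for a deterministic method of the form \eqref{eq:scheme} in which ``almost every starting point'' is replaced by ``every non-critical starting point''. Our conditions on the smoothing matrices are also necessary (Theorem \ref{th:necessary}).

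\paragraph{A polynomial iteration bound}
Theorem \ref{th:main} is asymptotic. For Lipschitz Hessians, we give a variant whose gate compares two consecutive gradients. It reaches a point with $\|\nabla f\|\le\epsilon$ and $\nabla^2f\succeq-\gamma\bI$ within $8\ell(f(\bx^0)-\inf f)/\epsilon^2$ iterations, provided $\epsilon$ is at most $\|\nabla f(\bx^0)\|$ and below a threshold that is polynomial in $\gamma/\ell$ and $1/n$ (Theorem \ref{th:rate}). This does not improve the oracle complexity of \cite{DG,Jin}, which work outside the class \eqref{eq:scheme}. What is new is that such a guarantee holds deterministically within it.

\subsection{Notation}

Vectors and matrices are set in bold, $\be_1,\dots,\be_n$ is the standard basis, and $\|\cdot\|$ is the Euclidean or the spectral norm. We take $n\ge2$ unless stated otherwise. Let $\cF_\ell$ be the set of $f\in C^2(\R^n)$ with $\|\nabla^2f\|\le\ell$ everywhere. A critical point is a \emph{strict saddle point} if its Hessian has a negative eigenvalue, and \emph{non-degenerate} if its Hessian is invertible. A symmetric matrix $\bA$ is \emph{admissible} if $\bI\preceq\bA\preceq\kappa\bI$. Along \eqref{eq:scheme} we write $\bg^k=\nabla f(\bx^k)$ and $\bd^k=\bS_k^{-1}\bg^k$.

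\subsection{Organization}

Section \ref{sec:algorithm} explains why mLSGD keeps a large attraction region and defines gLSGD. Section \ref{sec:avoid} proves the main theorem and the necessity of its hypotheses. Section \ref{sec:rate} treats convergence rates, Section \ref{sec:examples} gives two examples, and Section \ref{sec:conclusion} lists open questions.

\section{Algorithm}\label{sec:algorithm}

\subsection{LSGD and mLSGD}

Let $\bL$ be the periodic discrete Laplacian, $(\bL\bx)_i=x_{i-1}-2x_i+x_{i+1}$ with indices modulo $n$. For $\sigma\ge0$, the matrix $\bA_\sigma=\bI-\sigma\bL$ satisfies $\bI\preceq\bA_\sigma\preceq(1+4\sigma)\bI$. LSGD is \eqref{eq:scheme} with $\bS_k=\bA_\sigma$. In mLSGD one takes $\bS_k=\bA_{\sigma(k)}$ for a bounded monotonic sequence $\sigma(k)$ that is fixed in advance.

\subsection{Motivation for gating the smoothing}\label{sec:motivation}

Consider \eqref{eq:canonical}, whose Hessian is $\bB=\diag(1,\dots,1,-1)$, and let $0<\eta<1$.

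\subsubsection{Convergence to the saddle point for mLSGD}

Assume, as in \cite[Theorem 1]{KOW}, that $\sigma(k)=\sigma$ for $k\ge k_0$. The matrix $\bA_\sigma^{-1}\bB$ is similar to $\bA_\sigma^{-1/2}\bB\bA_\sigma^{-1/2}$, which has norm at most one. By Sylvester's law of inertia, it has $n-1$ eigenvalues in $(0,1]$ and one negative eigenvalue. Hence $\bx^k\to\zero$ if and only if $\bx^{k_0}$ lies in the hyperplane $E$ spanned by the eigenvectors with positive eigenvalues. Now $\bx^{k_0}=\bM\bx^0$, where $\bM$ is a product of the invertible matrices $\bI-\eta\bA_{\sigma(k)}^{-1}\bB$. Therefore
\[
\cW(\zero)=\bM^{-1}E,\qquad \dim\cW(\zero)=n-1>\lfloor (n-1)/2\rfloor .
\]

The proof in \cite{KOW} argues that the coefficient of $\bx^k$ along the unstable eigenvector becomes non-zero at some step, and then that it stays non-zero. The second assertion fails, because the next change of $\sigma$ changes the eigenbasis and can cancel this coefficient.

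\subsubsection{Avoidance of the saddle point with a gate}

This suggests turning the smoothing off once an unstable component is visible. Fix $\sigma>0$, and take $\bS_k=\bA_\sigma$ if $g_n^k=0$ and $\bS_k=\bI$ otherwise. If $x_n^k\ne0$ for some $k$, this coordinate is multiplied by $1+\eta$ in all later steps. Otherwise $\bB\bx^k=\bx^k$ for all $k$, and $\bx^k=(\bI-\eta\bA_\sigma^{-1})^k\bx^0\to\zero$. So $\bx^0\in\cW(\zero)$ if and only if $\bx^0$ is orthogonal to $(\bI-\eta\bA_\sigma^{-1})^k\be_n$ for all $k\ge0$.

The matrices $\bI-\eta\bA_\sigma^{-1}$ and $\bL$ are polynomials in each other. The vectors $\bL^k\be_n$ span the space of all $\bx$ with $x_i=x_{n-i}$ for $1\le i<n$, since each application of $\bL$ preserves this symmetry and extends the support by one site in both directions. Thus
\[
\cW(\zero)=\{\bx\colon x_n=0,\ x_i=-x_{n-i}\text{ for }1\le i<n\},\qquad \dim\cW(\zero)=\lfloor (n-1)/2\rfloor .
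\]
The dimension stated in \cite{KOW} is therefore attained once a gate is added. No rule for choosing bounded values of $\sigma$ does better. Indeed, this subspace is invariant under $\bL$, and $\bB$ is the identity on it, so every step contracts it uniformly.

To go further, we need matrices that do not share an invariant subspace. We also need a gate that works without knowing the unstable direction.

\subsection{Gated LSGD}

\begin{definition}
A \emph{smoothing family} is a finite set $\cA$ of admissible matrices with $\bI\in\cA$. It is \emph{irreducible} if $\{\zero\}$ and $\R^n$ are the only subspaces invariant under all its members. It is \emph{transitive} if $\spann\{\bA^{-1}\bv\colon\bA\in\cA\}=\R^n$ for every $\bv\ne\zero$.
\end{definition}

For $\sigma>0$ and $1\le i\le j\le n$, let $\bA_{[i,j]}$ be Laplacian smoothing on the window $\{i,\dots,j\}$ with zero boundary conditions. That is, its principal block on the window is tridiagonal with diagonal entries $1+2\sigma$ and off-diagonal entries $-\sigma$, and all other entries agree with those of $\bI$.

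\begin{lemma}\label{lem:families}
Let $\sigma>0$ and $\kappa\ge1+4\sigma$. Then
\[
\cA_{\rm win}=\{\bI\}\cup\{\bA_{[i,j]}\colon i\le j\}
\quad\text{and}\quad
\cA_3=\{\bI,\ \bA_\sigma,\ \bI+\tfrac{\sigma}{n}\diag(1,\dots,n)\}
\]
are smoothing families. The first is transitive and the second is irreducible.
\end{lemma}

\begin{proof}
Admissibility follows from Gershgorin's theorem. The symmetric matrix $\bA_{[i,j]}^{-1}-\bI$ vanishes outside the window block. Its $(i,j)$ entry is $-2\sigma/(1+2\sigma)$ if $i=j$, and $\sigma^{j-i}/\det\bA_{[i,j]}$ if $i<j$, by Cramer's rule. This entry is non-zero, so induction on $j-i$ shows that the inverses of the members of $\cA_{\rm win}$ span all symmetric matrices. A non-zero vector can be mapped to any vector by a symmetric matrix, which gives transitivity.

A subspace invariant under a diagonal matrix with distinct entries is spanned by coordinate vectors. If it is also invariant under $\bA_\sigma$ and contains $\be_i$, then it contains $\be_{i+1}$, with indices modulo $n$. Hence $\cA_3$ is irreducible.
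\end{proof}

Fix a smoothing family $\cA$. A \emph{test} consists of a vector $\bu\in\mathbb Q^n$ and a non-empty finite list $(\bC_0,\dots,\bC_{N-1})$ of members of $\cA$. There are countably many tests. A \emph{schedule} assigns to every test a block $\{t,\dots,t+N-1\}$ of iterations, such that different tests receive disjoint blocks. For example, one may enumerate the tests and run them one after another.

\emph{Gated LSGD} is the scheme \eqref{eq:scheme} in which, on the block of each test,
\begin{equation}\label{eq:gate}
\bS_{t+p}=
\begin{cases}
\bI, & |\ip{\bu}{\bg^{t+p}}|\ge\|\bg^{t+p}\|,\\
\bC_p, & \text{otherwise},
\end{cases}
\qquad p=0,\dots,N-1 .
\end{equation}
Outside the blocks, $\bS_k$ may be any admissible matrix, such as $\bI$ or $\bA_{\sigma(k)}$. Our default family is $\cA_{\rm win}$.

\begin{remark}
The schedule does not depend on $f$, $\eta$ or $\bx^0$. For the families in Lemma \ref{lem:families}, a step costs one gradient and $O(n)$ arithmetic operations, since the linear systems are tridiagonal or cyclic tridiagonal. The parameter $\sigma$ may be arbitrarily small. The blocks may be spread out so that gLSGD takes GD steps, or mLSGD steps, outside a set of iterations of density zero.
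\end{remark}

\section{Gated LSGD Avoids All Strict Saddle Points}\label{sec:avoid}

We start with estimates that hold for any choice of the matrices $\bS_k$.

\begin{lemma}\label{lem:basic}
If $\bA$ is admissible and $\bd=\bA^{-1}\bg$, then
\begin{equation}\label{eq:angle}
\|\bd\|\le\|\bg\|,\qquad \|\bd\|^2\le\ip{\bg}{\bd},\qquad \|\bg\|^2\le\kappa\ip{\bg}{\bd}.
\end{equation}
For $f\in\cF_\ell$, every sequence \eqref{eq:scheme} satisfies
\begin{gather}
f(\bx^{k+1})\le f(\bx^k)-\frac{\eta}{2\kappa}\|\bg^k\|^2,\label{eq:descent}\\
\bg^{k+1}=\bg^k-\eta\bB_k\bd^k,\qquad \bB_k:=\int_0^1\nabla^2f(\bx^k-s\eta\bd^k)\,ds.\label{eq:grad}
\end{gather}
In particular, $\|\bg^{k+1}-\bg^k\|\le\eta\ell\|\bg^k\|$, and $\bg^0\ne\zero$ implies $\bg^k\ne\zero$ for all $k$.
\end{lemma}

\begin{proof}
The eigenvalues of $\bA^{-1}$ lie in $[1/\kappa,1]$, which gives \eqref{eq:angle}. By Taylor's theorem and $\eta\ell<1$,
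\[
f(\bx^{k+1})-f(\bx^k)\le-\eta\ip{\bg^k}{\bd^k}+\tfrac12\eta^2\ell\|\bd^k\|^2\le-\tfrac12\eta\ip{\bg^k}{\bd^k},
\]
and \eqref{eq:descent} follows. Equation \eqref{eq:grad} is the fundamental theorem of calculus. The last claims follow from $\|\bB_k\|\le\ell$.
\end{proof}

\subsection{Quadratic models}\label{sec:quadratic}

In this subsection, $\bB$ is a symmetric matrix with $\|\bB\|\le\ell$ whose smallest eigenvalue $-\gamma$ is negative. Let $\bv$ be a corresponding unit eigenvector, and set
\[
\bG(\bA)=\bI-\eta\bB\bA^{-1},\qquad \psi(\bh)=\frac{|\ip{\bv}{\bh}|}{\|\bh\|}\quad(\bh\ne\zero).
\]
For a quadratic function with Hessian $\bB$, a step with an admissible matrix $\bA$ multiplies the gradient by $\bG(\bA)$. This matrix is invertible because $\eta\ell<1$.

We first construct a cone that the gradient cannot leave, whichever matrices are used later. This is an instability function in the spirit of Chetaev \cite{Chetaev}.

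\begin{lemma}\label{lem:cone}
There are $\delta>0$ and a quadratic form $Q$, negative definite on $\ker(\bB+\gamma\bI)$, with the following property. If $\bA$ is admissible, $\|\bB'\|\le\ell$, $\|\bB'-\bB\|\le\delta$ and $Q(\bg)<0$, then
\[
Q(\bg-\eta\bB'\bA^{-1}\bg)\le Q(\bg).
\]
\end{lemma}

\begin{proof}
Let $\bB^+$ be the pseudo-inverse of $\bB$, and let $\Pi$ be the orthogonal projection onto $\ker\bB$. Define
\[
Q(\bg)=\ip{\bg}{\bB^+\bg}+K\|\Pi\bg\|^2,\qquad K=16\kappa^2\|\bB^+\|,\qquad \delta=\frac1{8\kappa K}.
\]
On $\ker(\bB+\gamma\bI)$ we have $Q(\bg)=-\|\bg\|^2/\gamma$. If $Q(\bg)<0$, then $\|\Pi\bg\|\le\|\bg\|/(4\kappa)$. Put $\bd=\bA^{-1}\bg$ and $\by=\bg-\eta\bB\bd$. Since $\Pi\by=\Pi\bg$ and $\bB^+\bB=\bI-\Pi$, we obtain from \eqref{eq:angle} that
\begin{align*}
Q(\by)-Q(\bg)&=-2\eta\ip{\bg}{\bd}+2\eta\ip{\Pi\bg}{\bd}+\eta^2\ip{\bd}{\bB\bd}\\
&\le-\eta\ip{\bg}{\bd}+\frac{\eta}{2\kappa}\|\bg\|^2\le-\frac{\eta}{2\kappa}\|\bg\|^2 .
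\end{align*}
Let $\bz=\bg-\eta\bB'\bd$. The matrix of $Q$ has norm at most $K$, so
\[
|Q(\bz)-Q(\by)|\le K\|\bz-\by\|\,\|\bz+\by\|\le4K\eta\delta\|\bg\|^2=\frac{\eta}{2\kappa}\|\bg\|^2 .
\]
Adding the two estimates proves the claim.
\end{proof}

Next, we show that a single list of matrices exposes an unstable component of every non-zero gradient. Realizing a rank condition by a single switching sequence is a known idea in the theory of switched linear systems; see \cite{JLL} and the references there.

\begin{lemma}\label{lem:list}
Suppose that $\cA$ is transitive, or that $\cA$ is irreducible and $\bB$ is invertible. Then there are $\bC_0,\dots,\bC_{N-1}\in\cA$ and $\beta>0$ such that, for every $\bh^0\ne\zero$, the sequence $\bh^{p+1}=\bG(\bC_p)\bh^p$ satisfies
\[
\max_{0\le p\le N}\psi(\bh^p)>\beta .
\]
\end{lemma}

\begin{proof}
For a list $w=(\bC_0,\dots,\bC_{p-1})$ in $\cA$, put $\bM_w=\bG(\bC_0)^T\cdots\bG(\bC_{p-1})^T$, with $\bM_w=\bI$ for the empty list. Let $V$ be the span of all vectors $\bM_w\bv$. It contains $\bv$. For every $\bA\in\cA$, it is invariant under $\bG(\bA)^T$ and hence under $\bA^{-1}\bB$.

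We claim that $V=\R^n$. If $\cA$ is transitive, this follows from $\bA^{-1}\bB\bv=-\gamma\bA^{-1}\bv\in V$. In the other case, $\bI\in\cA$ gives $\bB V\subset V$, and thus $\bB V=V$. Then $\bA^{-1}V\subset V$, so $\bA V=V$ for all $\bA\in\cA$. Irreducibility gives the claim.

Let $V_w$ be the span of the vectors $\bM_{w'}\bv$, where $w'$ runs through the initial segments of $w$, including the empty list and $w$ itself. Choose $w=(\bC_0,\dots,\bC_{N-1})$ with $\dim V_w$ maximal. For any list $z$, the concatenation $wz$ satisfies $V_{wz}=V_w$, and so $\bM_w\bM_z\bv\in V_w$. Hence $V_w\supset\bM_wV=\R^n$.

If $w'$ is the initial segment of length $p$, then $\ip{\bv}{\bh^p}=\ip{\bM_{w'}\bv}{\bh^0}$. Consequently $\max_p\psi(\bh^p)$ is positive for every $\bh^0\ne\zero$. It is continuous in $\bh^0$ and invariant under scaling. We take $\beta$ to be half of its minimum on the unit sphere.
\end{proof}

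The gate prevents this component from being cancelled again. Since we will pass to a limit in \eqref{eq:gate}, we allow ties to be resolved either way.

\begin{lemma}\label{lem:gate}
Take $\bC_0,\dots,\bC_{N-1}$ and $\beta$ from Lemma \ref{lem:list}, and put $\bC_p=\bI$ for $p\ge N$. Let $\bh^0\ne\zero$ and $\bh^{p+1}=\bG(\bR_p)\bh^p$, where $\bR_p\in\{\bI,\bC_p\}$ and
\[
\bR_p=\bI\ \text{ if }\psi(\bh^p)>\beta,\qquad \bR_p=\bC_p\ \text{ if }\psi(\bh^p)<\beta .
\]
Then $Q(\bh^p)<0$ for some $p$.
\end{lemma}

\begin{proof}
There is an index $p$ with $\psi(\bh^p)\ge\beta$ and $\bR_p=\bI$. Otherwise we would have $\bR_p=\bC_p$ and $\psi(\bh^p)\le\beta$ for all $p$, contrary to Lemma \ref{lem:list}. Fix such a $p$, and let $E=\ker(\bB+\gamma\bI)$. If $\bh^p\in E$, then $Q(\bh^p)<0$, so assume $\bh^p\notin E$.

The symmetric matrix $\bG=\bI-\eta\bB$ has its eigenvalues in $(0,1+\eta\gamma]$, and $E$ is the eigenspace of the largest one. Moreover, $\ip{\bv}{\bG\bh}=(1+\eta\gamma)\ip{\bv}{\bh}$. Hence $\psi(\bG\bh)\ge\psi(\bh)$, with strict inequality if $\psi(\bh)>0$ and $\bh\notin E$. By induction, $\psi(\bh^{p+q})>\beta$ and $\bh^{p+q}=\bG^q\bh^p$ for all $q\ge1$.

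As $q\to\infty$, the vector $(1+\eta\gamma)^{-q}\bh^{p+q}$ converges to the projection of $\bh^p$ onto $E$. This projection is non-zero since $\psi(\bh^p)>0$. Thus $Q(\bh^{p+q})<0$ for large $q$.
\end{proof}

\subsection{Extension to general objective functions}

We can now prove our main result.

\begin{theorem}\label{th:main}
Let $f\in\cF_\ell$ and $0<\eta<1/\ell$, and run gLSGD with a smoothing family $\cA$ and any schedule.
\begin{itemize}
\item[(a)] If $\cA$ is transitive, then $\cW(\bx^*)=\{\bx^*\}$ for every strict saddle point $\bx^*$ of $f$.
\item[(b)] If $\cA$ is irreducible, then $\cW(\bx^*)=\{\bx^*\}$ for every non-degenerate strict saddle point $\bx^*$ of $f$.
\end{itemize}
In particular, (a) applies to $\cA_{\rm win}$ and (b) applies to $\cA_3$, for every $\sigma>0$.
\end{theorem}

\begin{proof}
Clearly $\bx^*\in\cW(\bx^*)$. Suppose that $\bx^0\ne\bx^*$ and $\bx^k\to\bx^*$. The sequence is not constant, so $\bg^0\ne\zero$. By Lemma \ref{lem:basic}, $\bg^k\ne\zero$ for all $k$. We also have $\bg^k\to\zero$ and $\bB_k\to\bB:=\nabla^2f(\bx^*)$. We apply Section \ref{sec:quadratic} to this matrix $\bB$.

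Choose $\bu_j\in\mathbb Q^n$ with $\bu_j\to\bv/\beta$. Consider the test with vector $\bu_j$ whose list is $(\bC_0,\dots,\bC_{N-1})$ followed by $j$ copies of $\bI$. Let $t_j$ be the first iteration of its block. These tests are distinct, so $t_j\to\infty$. Define
\[
\bh_j^p=\bg^{t_j+p}/\|\bg^{t_j}\|,\qquad p\ge0 .
\]
Pass to a subsequence along which $\bh_j^0$ converges to a unit vector $\bh^0$ and, for each $p<N$, the matrix $\bS_{t_j+p}$ equals a fixed $\bR_p\in\{\bI,\bC_p\}$. For $p\ge N$ put $\bR_p=\bI$, so that $\bS_{t_j+p}=\bR_p$ whenever $j>p$.

By \eqref{eq:grad} and induction on $p$, we have $\bh_j^p\to\bh^p$ for each fixed $p$, where $\bh^{p+1}=\bG(\bR_p)\bh^p\ne\zero$. It follows that
\[
\frac{|\ip{\bu_j}{\bg^{t_j+p}}|}{\|\bg^{t_j+p}\|}\longrightarrow\frac{\psi(\bh^p)}{\beta}.
\]
By \eqref{eq:gate}, the matrices $\bR_p$ therefore satisfy the hypotheses of Lemma \ref{lem:gate}. Hence $Q(\bh^p)<0$ for some $p$, and so $Q(\bg^{t_j+p})<0$ for all large $j$ in the subsequence.

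Fix such an index $k_1=t_j+p$, so large that $\|\bB_k-\bB\|\le\delta$ for all $k\ge k_1$. Lemma \ref{lem:cone} and \eqref{eq:grad} give $Q(\bg^k)\le Q(\bg^{k_1})<0$ for all $k\ge k_1$. This contradicts $\bg^k\to\zero$.
\end{proof}

\begin{corollary}\label{cor:convergence}
Let $f\in\cF_\ell$ have bounded sublevel sets. Suppose that $f$ is real analytic or has only isolated critical points. Then, from every non-critical starting point, gLSGD with a transitive family converges to a critical point with positive semidefinite Hessian. If each critical point of $f$ is a local minimizer or a strict saddle point, the limit is a local minimizer.
\end{corollary}

\begin{proof}
By \eqref{eq:descent}, the iterates are bounded, $\bg^k\to\zero$ and $\bx^{k+1}-\bx^k\to\zero$. Their accumulation points thus form a connected set of critical points. If critical points are isolated, the iterates converge.

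For analytic $f$ we use \cite[Theorem 3.2]{AMA}: a bounded sequence converges if $f(\bx^k)$ is strictly decreasing and $f(\bx^k)-f(\bx^{k+1})\ge c\|\bg^k\|\|\bx^{k+1}-\bx^k\|$ for some $c>0$. By Lemma \ref{lem:basic}, this holds with $c=1/(2\kappa)$. In both cases, Theorem \ref{th:main} shows that the limit is not a strict saddle point.
\end{proof}

\subsection{Necessity of the hypotheses}

\subsubsection{The discontinuity}

The gate makes the iterates discontinuous in $\bx^0$. This cannot be avoided, even if $\bS_k$ depends on the entire history. Our proof is a form of Wa\.zewski's retraction argument \cite{Waz}. The use of switching to overcome topological obstructions is familiar from hybrid control; see \cite{OP} for an optimization method on compact manifolds that is based on function values.

\begin{theorem}\label{th:barrier}
Let $f\in\cF_\ell$, and let $\bx^*$ be a non-degenerate critical point whose Hessian has $m\ge1$ negative eigenvalues. Consider any method of the form \eqref{eq:scheme} for which each $\bx^k$ is a continuous function of $\bx^0$. Then $\cW(\bx^*)$ has Hausdorff dimension at least $n-m$.
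\end{theorem}

\begin{proof}
We may assume $m<n$, $\bx^*=\zero$ and $f(\zero)=0$. Let $E_+$ and $E_-$ be the positive and negative spectral subspaces of $\nabla^2f(\zero)$. Choose $c>0$ and a closed ball $U$ of radius $R$ about $\zero$ such that $\|\nabla f(\bx)\|\ge c\|\bx\|$ on $U$, $f\ge0$ on $U\cap E_+$, and $f<0$ on $(U\cap E_-)\setminus\{\zero\}$. Since $|f(\bx)|\le\ell\|\bx\|^2/2$, we have $\|\nabla f\|\ge c\sqrt{2|f|/\ell}$ on $U$.

For a non-critical $\bx^0$, join the iterates by the path $\bx(t)=\bx^k-(t-k)\eta\bd^k$, $k\le t\le k+1$. On this segment, $\|\nabla f(\bx(t))-\bg^k\|\le\eta\ell\|\bd^k\|\le\|\bg^k\|$. Together with \eqref{eq:angle}, this gives
\[
-\frac{d}{dt}f(\bx(t))\ge\eta(1-\eta\ell)\ip{\bg^k}{\bd^k}\ge\frac{1-\eta\ell}{2\kappa}\,\|\nabla f(\bx(t))\|\,\|\dot\bx(t)\| .
\]
In particular, $f$ decreases strictly along the path. We divide by $\sqrt{|f(\bx(t))|}$, which vanishes at most once, and integrate. As long as the path has stayed in $U$, we obtain
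\[
\|\bx(t)-\bx^0\|\le C\Big(\sqrt{|f(\bx^0)|}+\sqrt{|f(\bx(t))|}\Big)
\]
with $C$ independent of $\bx^0$. Choose $\tau_0>0$ with $2C\sqrt{\tau_0}<R/2$. Then choose $r\in(0,R/4)$ such that $|f(\bx)|\le\tau_0$ for $\|\bx\|\le2r$. A path with $\|\bx^0\|\le2r$ stays in $U$ for as long as $f\ge-\tau_0$.

Let $D=\{\bb\in E_-\colon\|\bb\|\le r\}$. There is $r'\in(0,r]$ such that $f<0$ on $\ba+\partial D$ for all $\ba\in E_+$ with $\|\ba\|\le r'$. Fix such an $\ba\ne\zero$. The set $\ba+D$ contains no critical point.

Suppose that every path starting in $\ba+D$ enters $\{f<0\}$. By continuity, monotonicity and compactness, there are $k$ and $\tau\in(0,\tau_0)$ such that $f(\bx^k)<-\tau$ for all $\bx^0\in\ba+D$, and $f<-\tau$ on $\ba+\partial D$. Let $\by(\bb)$ be the first point with $f\le-\tau$ on the path from $\ba+\bb$. The paths depend continuously on $\bb$, and $f$ decreases strictly along them, so $\by$ is continuous. Also, $\by(\bb)\in U$ and $f(\by(\bb))<0$, so $\by(\bb)\notin E_+$. Hence the $E_-$ component of $\by(\bb)$ never vanishes, and it equals $\bb$ on $\partial D$. Rescaling it to length $r$ gives a retraction of $D$ onto $\partial D$, contrary to Brouwer's theorem.

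Therefore some path from $\ba+D$ has $f\ge0$ at all times. It stays in $U$, and \eqref{eq:descent} gives $\bg^k\to\zero$, so $\bx^k\to\zero$. Thus the orthogonal projection of $\cW(\zero)$ onto $E_+$ contains a ball. Projections do not increase Hausdorff dimension, and $\dim E_+=n-m$.
\end{proof}

For mLSGD applied to a non-degenerate quadratic form $f$, the set $\cW(\zero)$ is a linear subspace on which $f\ge0$. By Theorem \ref{th:barrier}, its dimension is exactly $n-m$ for every bounded sequence $\sigma(k)\ge0$, as for GD.

\subsubsection{The smoothing family}

If $\bS_k=\bI$ outside the blocks, gLSGD uses only matrices from $\cA$. The next result therefore shows that both conditions in Theorem \ref{th:main} are sharp.

\begin{theorem}\label{th:necessary}
If a smoothing family $\cA$ is not transitive, there are a quadratic $f\in\cF_\ell$ and a non-critical $\bx^0$ such that every sequence \eqref{eq:scheme} from $\bx^0$ with $\bS_k\in\cA$ converges to a strict saddle point. If $\cA$ is not irreducible, the same holds with a non-degenerate saddle point.
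\end{theorem}

\begin{proof}
In the first case, there are unit vectors $\bv,\bb$ with $\ip{\bv}{\bA^{-1}\bb}=0$ for all $\bA\in\cA$. In particular $\bv\perp\bb$. Let $f(\bx)=\frac\ell2(\ip{\bb}{\bx}^2-\ip{\bv}{\bx}^2)$ and $\bx^0=\bb$. By induction,
\[
\ip{\bv}{\bx^k}=0,\qquad \bg^k=\ell\ip{\bb}{\bx^k}\bb,\qquad 0<\ip{\bb}{\bx^k}\le(1-\eta\ell/\kappa)^k .
\]
The steps are summable, so the iterates converge to a critical point. Every critical point of $f$ is a strict saddle point.

In the second case, let $\Pi$ be the orthogonal projection onto a common invariant subspace $V\ne\{\zero\},\R^n$. Let $f(\bx)=\frac\ell2(\|\Pi\bx\|^2-\|\bx-\Pi\bx\|^2)$ and $\bx^0\in V\setminus\{\zero\}$. The iterates stay in $V$ and satisfy $\|\bx^{k+1}\|\le(1-\eta\ell/\kappa)\|\bx^k\|$.
\end{proof}

\subsubsection{Degenerate Hessians}

Theorem \ref{th:main}(a) allows any number of zero eigenvalues, provided one eigenvalue is negative. This proviso cannot be dropped. Take $n=1$, $f(x)=\sin^3x$ and $x^0\in(0,\pi/2)$. Every step of \eqref{eq:scheme} moves to the left by at most $\eta\ell x^k<x^k$. The iterates therefore converge to a critical point in $[0,x^0]$, which must be the inflection point $0$.

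\section{Convergence Rate of the Gated Methods}\label{sec:rate}

Let $f\in\cF_\ell$ be bounded below, and put $\Delta=f(\bx^0)-\inf f$. Summing \eqref{eq:descent} shows that gLSGD reaches $\|\bg^k\|\le\epsilon$ for some $k\le2\kappa\Delta/(\eta\epsilon^2)$. Up to the factor $\kappa$, this is the usual bound for GD. However, the proof of Theorem \ref{th:main} does not bound the time until a suitable test occurs. We now obtain such a bound with a gate that uses the previous gradient instead of a schedule.

\begin{definition}
A point $\bx$ is an \emph{$(\epsilon,\gamma)$-second-order stationary point} if $\|\nabla f(\bx)\|\le\epsilon$ and $\nabla^2f(\bx)\succeq-\gamma\bI$.
\end{definition}

Assume that $\nabla^2f$ is $\rho$-Lipschitz with $\rho>0$, and that $\bg^0\ne\zero$. For a tolerance $0<\gamma\le\ell$, set
\[
\eta=\frac1{2\ell},\qquad a=\eta\gamma\le\frac12,\qquad \theta=\frac{a^2}{100\sqrt n},\qquad T=\Big\lceil\frac{160\,n}{a\theta^2}\Big\rceil,\qquad \epsilon_0=\frac{\theta}{\rho\eta^2T^{3/2}} .
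\]
Thus $\epsilon_0$ is of order $(\ell^2/\rho)\,n^{-7/2}(\gamma/\ell)^{19/2}$. We measure the growth and the rotation of the gradient by
\[
\nu_k=\frac{\|\bg^{k+1}\|}{\|\bg^k\|}\in\Big[\frac12,\frac32\Big],\qquad r_k=\frac{\dist(\bg^{k+1},\spann\{\bg^k\})}{\|\bg^k\|}.
\]

The \emph{two-gradient variant} has plain steps and tilted steps. Step $k$ is \emph{tilted} if
\begin{equation}\label{eq:gate2}
k\ge1,\qquad\text{step $k-1$ was plain},\qquad \nu_{k-1}\le1+a/4,\qquad r_{k-1}\le\theta .
\end{equation}
Otherwise it is \emph{plain}, and $\bS_k=\bI$. Successive tilted steps use the coordinates $i=1,\dots,n$ cyclically. A tilted step with coordinate $i$ takes
\[
\bS_k=\bI+\frac{\bz\bz^T}{\|\bz\|^2},\qquad \bz=\frac{\bg^k}{\|\bg^k\|}+s\,\be_i,
\]
where $s=1$ if $g_i^k\ge0$ and $s=-1$ otherwise. This is a method of the form \eqref{eq:scheme} with $\kappa=2$. Since $\|\bz\|^2=2\ip{\bz}{\bg^k}/\|\bg^k\|$, a tilted step has the direction
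\begin{equation}\label{eq:tilt}
\bd^k=\tfrac34\bg^k-\tfrac s4\|\bg^k\|\be_i .
\end{equation}
Letting plain steps amplify a perturbation is the mechanism of perturbed GD \cite{Jin}, where the perturbation is random. A test based on gradient differences appears in \cite{DGB}, where it triggers a second-order step.

\begin{lemma}\label{lem:growth}
Let $0<\epsilon\le\epsilon_0$. Suppose that $\|\bg^t\|\ge\epsilon/2$ and $\lambda_{\min}(\nabla^2f(\bx^t))\le-\gamma$. Then $\|\bg^k\|>\epsilon\sqrt T$ for some $k\in J:=\{t,\dots,t+T-1\}$.
\end{lemma}

\begin{proof}
Suppose not, and let $\bB=\nabla^2f(\bx^t)$. Each step in $J$ has length at most $\eta\epsilon\sqrt T$. By the definitions of $\bB_k$ and $\epsilon_0$,
\[
\eta\|\bB_k-\bB\|\le\theta\quad(k\in J),\qquad \eta\|\bB_{k+1}-\bB_k\|\le\theta/T\quad(k,k+1\in J).
\]
Let $\bv$ be a unit eigenvector for $\lambda_{\min}(\bB)$. Put $a'=-\eta\lambda_{\min}(\bB)\in[a,1/2]$, $\alpha_k=\ip{\bv}{\bg^k}$ and $\psi_k=|\alpha_k|/\|\bg^k\|$. Then \eqref{eq:grad} gives
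\begin{equation}\label{eq:alpha}
|\alpha_{k+1}-\alpha_k-a'\ip{\bv}{\bd^k}|\le\theta\|\bg^k\|,\qquad k\in J .
\end{equation}

\emph{Step 1: rotation increases the growth factor.} We claim that if $k,k+1\in J$ are both plain, then
\begin{equation}\label{eq:nu}
\nu_{k+1}\ge\nu_k+r_k^2/7-\theta/T .
\end{equation}
Let $\bG=\bI-\eta\bB_k$, and expand $\bg^k/\|\bg^k\|$ in an orthonormal eigenbasis of $\bG$. The squared coefficients define a probability distribution on the eigenvalues, which lie in $[1/2,3/2]$. Let $X,Y$ be independent with this distribution. Then $\nu_k^2=\mathbb EX^2$ and $r_k^2=\Var X$. Since $X+Y\ge1$,
\[
\Var(X^2)=\tfrac12\mathbb E(X^2-Y^2)^2\ge\tfrac12\mathbb E(X-Y)^2=r_k^2 .
\]
For $\tilde\nu=\|\bG\bg^{k+1}\|/\|\bg^{k+1}\|$, we obtain $\tilde\nu^2-\nu_k^2=\Var(X^2)/\mathbb EX^2\ge4r_k^2/9$. As $\tilde\nu+\nu_k\le3$, this gives $\tilde\nu\ge\nu_k+r_k^2/7$. Finally $\nu_{k+1}\ge\tilde\nu-\theta/T$, which proves \eqref{eq:nu}.

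\emph{Step 2: a tilt occurs only if the unstable component is small.} Let $k\in J\setminus\{t\}$ be tilted. By \eqref{eq:gate2}, there is $\mu$ with $|\mu|\le1+a/4\le9/8$ and $\|\bg^k-\mu\bg^{k-1}\|\le\theta\|\bg^{k-1}\|$. Comparing this with \eqref{eq:alpha} for the plain step $k-1$ yields
\[
\tfrac34a\,|\alpha_{k-1}|\le(1+a'-\mu)|\alpha_{k-1}|\le2\theta\|\bg^{k-1}\| .
\]
Hence $|\alpha_k|\le\frac98|\alpha_{k-1}|+\theta\|\bg^{k-1}\|\le(3\theta/a+\theta)\|\bg^{k-1}\|$. Since $\|\bg^{k-1}\|\le2\|\bg^k\|$ and $a\le1/2$, we conclude that
\begin{equation}\label{eq:small}
\psi_k\le7\theta/a .
\end{equation}

\emph{Step 3: there are at most $n+1$ tilts in $J$.} Let $k\in J\setminus\{t\}$ be tilted, with a coordinate $i$ such that $|v_i|\ge1/\sqrt n$. By \eqref{eq:tilt}, \eqref{eq:alpha} and \eqref{eq:small},
\[
\frac{|\alpha_{k+1}|}{\|\bg^k\|}\ge\frac{a}{4\sqrt n}-\frac{11}8\cdot\frac{7\theta}a-\theta\ge\Big(25-\frac{77}8-\frac12\Big)\frac\theta a>\frac{14\,\theta}a .
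\]
As $\nu_k\le3/2$, we get $\psi_{k+1}>7\theta/a$.

Suppose that $J$ contains a later tilted step, and let $k'$ be the first one. Then $\nu_{k'-1}\le1+a/4$, so \eqref{eq:nu} gives $\nu_j\le1+a/4+\theta\le1+a/2$ for $k<j<k'$. If such an index $j$ has $\psi_j>7\theta/a$, then \eqref{eq:alpha} gives $|\alpha_{j+1}|\ge(1+6a/7)|\alpha_j|$, and so $\psi_{j+1}\ge\psi_j$. By induction $\psi_{k'}>7\theta/a$, which contradicts \eqref{eq:small}.

Hence $k$ is the last tilt in $J$. Among any $n$ successive tilts, one uses a coordinate with $|v_i|\ge1/\sqrt n$. So $J\setminus\{t\}$ contains at most $n$ tilts, and the plain steps in $J$ form at most $n+1$ maximal runs.

\emph{Step 4: the gradient grows in most steps.} Call $k\in J$ \emph{slow} if $\nu_k\le1+a/4$. By \eqref{eq:gate2}, a slow index is tilted, or is the last of its run, or has $r_k>\theta$. Summing \eqref{eq:nu} over a run shows that at most $7(1+\theta)/\theta^2$ of its indices other than the last have $r_k>\theta$. The number $b$ of slow indices therefore satisfies
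\[
b\le(n+1)\Big(2+\frac{7(1+\theta)}{\theta^2}\Big)\le\frac{16n}{\theta^2}\le\frac{aT}{10}.
\]
Using $\nu_k\ge1/2$, $2(1+a/4)<e$ and $\log(1+a/4)\ge a/5$, we find
\[
\tfrac32\epsilon\sqrt T\ge\|\bg^{t+T}\|\ge\tfrac\epsilon2\,2^{-b}(1+a/4)^{T-b}\ge\tfrac\epsilon2\,e^{aT/5-b}\ge\tfrac\epsilon2\,e^{aT/10}\ge\frac{\epsilon aT}{20}.
\]
Thus $T\le900/a^2$, which contradicts the definition of $T$.
\end{proof}

\begin{theorem}\label{th:rate}
Let $f\in\cF_\ell$ be bounded below and have a $\rho$-Lipschitz Hessian. Let $0<\gamma\le\ell$ and $0<\epsilon\le\min\{\epsilon_0,\|\nabla f(\bx^0)\|\}$. Then the iterate $\bx^k$ of the two-gradient variant is an $(\epsilon,\gamma)$-second-order stationary point for some
\[
k\le\frac{8\ell\,(f(\bx^0)-\inf f)}{\epsilon^2}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:descent}, step $k$ lowers $f$ by at least $\|\bg^k\|^2/(8\ell)$. Consider the indices $t$ with
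\begin{equation}\label{eq:invariant}
\|\bg^t\|\ge\epsilon/2\qquad\text{and}\qquad f(\bx^0)-f(\bx^t)\ge t\epsilon^2/(8\ell).
\end{equation}
They include $t=0$ and are bounded by $8\ell\Delta/\epsilon^2$. Let $t$ be the largest one.

If $\|\bg^t\|>\epsilon$, then $t+1$ satisfies \eqref{eq:invariant}. If $\lambda_{\min}(\nabla^2f(\bx^t))<-\gamma$, take $k$ from Lemma \ref{lem:growth}. Step $k$ alone lowers $f$ by at least $T\epsilon^2/(8\ell)$, while $k+1\le t+T$ and $\|\bg^{k+1}\|\ge\epsilon/2$. So $k+1$ satisfies \eqref{eq:invariant}. Both cases contradict the maximality of $t$. Hence $\bx^t$ is $(\epsilon,\gamma)$-second-order stationary.
\end{proof}

\section{Examples}\label{sec:examples}

A grid search can miss an attraction region of measure zero. For instance, Theorem \ref{th:barrier} applies to both numerical examples in \cite{KOW}, so each has a line of starting points that converge to the saddle point. We therefore give examples in exact arithmetic, with $n=2$ and $\eta=1/2$.

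\subsection{Example 1}

Apply mLSGD to $f(\bx)=\frac12(x_1^2-x_2^2)$ with the smoothing matrices
\[
\begin{bmatrix}1+s_k&-s_k\\-s_k&1+s_k\end{bmatrix},\qquad s_k=\min\{k+1,4\}.
\]
The hypotheses of \cite[Theorem 1]{KOW} hold with $k_0=3$, and that theorem predicts $\cW(\zero)=\{\zero\}$. However, the first three steps act by
\[
\begin{bmatrix}2998\\1109\end{bmatrix}\mapsto\frac{11}2\begin{bmatrix}397\\178\end{bmatrix},\qquad
\begin{bmatrix}397\\178\end{bmatrix}\mapsto\frac{19}2\begin{bmatrix}33\\16\end{bmatrix},\qquad
\begin{bmatrix}33\\16\end{bmatrix}\mapsto\frac{27}2\begin{bmatrix}2\\1\end{bmatrix},
\]
and every later step multiplies $[2,1]^T$ by $5/6$. Hence $\cW(\zero)=\spann\{[2998,1109]^T\}$.

\subsection{Example 2}

Let $f(\bx)=x_1x_2$, a case left open in \cite{KOW}. A GD step multiplies $x_1+x_2$ by $1/2$ and $x_1-x_2$ by $3/2$. The attraction region of GD is thus the line $x_1=x_2$.

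Let $\bC_0=\diag(1,2)$, which is $\bA_{[2,2]}$ for $\sigma=1/2$. A step with $\bC_0$ replaces $x_1-x_2$ by $(5x_1-6x_2)/4$. Taking this step first and continuing with GD only moves the attraction region to $\spann\{[6,5]^T\}$.

Now gate the first step with $\bu=[10,-10]^T$, and let $\bx^0\ne\zero$. If the gate selects $\bI$, then $10|x_1^0-x_2^0|\ge\|\bx^0\|>0$. If it selects $\bC_0$, then $\bx^0\notin\spann\{[6,5]^T\}$, because $10>\sqrt{61}$. In both cases $x_1^1\ne x_2^1$, and the subsequent GD steps send $f$ to $-\infty$. A single gated step thus reduces the attraction region to $\{\zero\}$.

\section{Concluding Remarks}\label{sec:conclusion}

Smoothing matrices that are fixed in advance move the attraction region of a non-degenerate saddle point, but cannot lower its dimension. One bit of feedback from the current gradient reduces the attraction region of every strict saddle point to the point itself. This is possible exactly for the transitive smoothing families. For non-degenerate saddle points it is possible exactly for the irreducible ones, and three matrices suffice in every dimension.

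Two quantitative questions remain. We do not know whether a gate that sees only the iteration number and the current gradient can achieve an iteration bound that is polynomial in $n$. We have also not optimized the threshold $\epsilon_0$ in Theorem \ref{th:rate}. It would be interesting to know how close a deterministic method of the form \eqref{eq:scheme} can come to the regime $\epsilon\approx\gamma^2/\rho$ of perturbed GD.

\end{document}
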